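# Maximal Regions of Attraction, up to Null Sets, for Safety Filters with Designed Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the region of attraction of a control barrier function safety filter can be made when the nominal control law is fixed. The plant is control-affine, the input set is closed and convex, and the state constraint set is open. The nominal law is admissible, locally Lipschitz and locally stabilizing. For a given barrier and nominal Lyapunov function, we give a pointwise test on compact level sets under which a suitable weight makes the filter safe and stabilizing. When both functions are strict, the test is also necessary for the barrier inequality and Lyapunov decrease to hold together. If the barrier is designed too, the filter stabilizes almost every state that can be steered safely to the origin by switching among feedbacks that dissipate the Lyapunov function. If that function may be changed, and the equilibria of the plant and of the nominal loop obey a dimension bound, the filter stabilizes almost every state that *any* open-loop control can steer safely to the origin. For mechanical systems with at least two degrees of freedom, the unweighted filter suffices. A planar example shows that the dimension bound cannot be dropped. The barriers come from existence arguments.

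## I. Introduction

A safety filter built from a zeroing control barrier function (ZCBF) replaces a nominal input by the closest input that satisfies a barrier inequality [2]. It keeps the state safe, but it can destroy convergence. It can create stable spurious equilibria, limit cycles and unbounded solutions [3], [4]. Choosing another barrier for the same safe set generally does not remove these equilibria [5]. Unlike a predictive controller, the filter does not plan ahead, so one may ask how much of the achievable region of attraction it must give up.

Shaw Cortez and Dimarogonas [1] gave a general estimate of this region. Their main theorem covers *CBF-stabilizable* level sets of a nominal Lyapunov function $V$, on which every correction by the filter makes $V$ decrease faster. The condition is only sufficient, and the input is unconstrained. They name input constraints and the relation to viability kernels as future work.

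Later results on the filter use more structure. Examples are incremental stability with a matched cost matrix [6] and linear plants with affine barriers [7], [8], where the planar case is now described completely [9]. Other designs assume or search for a control Lyapunov function that is compatible with the barrier, and put it in the cost [10] or in the constraints [11]. Converse theorems and related constructions [12]–[14] start from a safe stabilizing feedback or from compatible certificates. These works do not identify, for a general nonlinear plant, the largest region that can be reached by filtering a prescribed nominal law.

This paper makes three contributions, each under convex input constraints.

1. For a given barrier and a given $V$, we replace the sign condition of [1] by a weaker condition, which is exact for strict barriers and strict $V$ (Theorem 1).
2. For a given $V$, we identify a kernel containing every region that can be certified in this way, apart from the barrier boundary. A single barrier attains the kernel up to a null set (Theorem 2). The interiors of CBF-stabilizable sets fill exactly one kernel of this type (Corollary 1), which answers the question in [1].
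3. Under a dimension bound on equilibria, the filter attains, up to a null set, all states that can be steered safely to the origin at all (Theorem 3). No compatible pair or safe stabilizing feedback is assumed.

Several ingredients have precedents. Interpolation between a nominal and a backup input is used in [15], and we realize it through the Davidon–Fletcher–Powell update [16]. Gluing pointwise inputs by a partition of unity goes back to Artstein [17]. Lemma 3 is a tool in the spirit of patchy feedback [18], [19] and almost global stabilization [20], and we prove the version we need.

*Notation:* $L_fh=\nabla h^Tf$, $L_gh=\nabla h^Tg$ and $\|y\|_G^2=y^TGy$. The segment between two vectors is $[a,b]$, and $\mathcal H^s$ is the $s$-dimensional Hausdorff measure. The letter $\alpha$ always denotes a locally Lipschitz, strictly increasing function on $\mathbb R$ with $\alpha(0)=0$. A set is forward invariant if every solution starting in it exists and stays in it for all $t\ge0$.

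## II. Background

### A. Control Barrier Functions and Safety Filters

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X,\quad u\in\mathcal U. \tag{1}$$
Here $f$ and $g$ are locally Lipschitz. The set $\mathcal X\subset\mathbb R^n$ of allowed states is open and contains the origin. The set $\mathcal U\subset\mathbb R^m$ is closed and convex, with nonempty interior.

A *feedback* is a locally Lipschitz map $u$ from an open subset of $\mathcal X$ to $\mathcal U$. We write $F_u=f+gu$, and $\varphi^u_t$ for its flow inside the domain of $u$. If the origin is asymptotically stable for $F_u$, we call $u$ *stabilizing*, and $\mathcal B(u)$ denotes its open region of attraction inside that domain.

**Assumption 1.** A stabilizing feedback $k:\mathcal X\to\mathcal U$ is given. We write $F=F_k$.

A *barrier* is a function $h$ on an open set $\mathcal E$, with $0\in\mathcal E\subset\mathcal X$, such that $\nabla h$ is locally Lipschitz and $h(0)>0$. Put $\mathcal C=\{h\ge0\}$ and
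$$z(x,u)=L_fh(x)+L_gh(x)u+\alpha(h(x)),\qquad z(x)=z(x,k(x)).$$
A *weight* is a continuous, symmetric, positive definite matrix function $G$. The safety filter is
$$u^*(x)=\operatorname*{argmin}_{u\in\mathcal U}\ \|u-k(x)\|^2_{G(x)}\quad\text{s.t.}\quad z(x,u)\ge0. \tag{2}$$
Since $z(0)>0$, we have $u^*=k$ near the origin. Local asymptotic stability is therefore automatic.

The map $u^*$ is continuous at every $x$ where some $\bar u\in\mathcal U$ has $z(x,\bar u)>0$. To see this, let $x_i\to x$. For $\varepsilon\in(0,1]$, the input $(1-\varepsilon)u^*(x)+\varepsilon\bar u$ is feasible at $x_i$ for large $i$. Hence $u^*(x_i)$ is bounded, and each of its limit points is optimal at $x$. The same argument applies to several barrier constraints.

We will use the following converse Lyapunov theorem [21], [22]. *For every stabilizing feedback $u$ there is a smooth, positive definite $\Lambda:\mathcal B(u)\to[0,\infty)$, with compact sublevel sets, such that $\nabla\Lambda^TF_u<0$ away from the origin.* We call $\Lambda$ a *converse function* of $u$, and we call the sets $\{\Lambda\le c\}$, $c>0$, *traps* of $u$. Traps and their interiors are forward invariant. Every compact subset of $\mathcal B(u)$ lies in the interior of a trap.

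### B. Problem Formulation

The next assumption admits Lyapunov functions of LaSalle type, as in [1].

**Assumption 2.** The function $V:\mathcal X\to\mathbb R$ is $C^1$ and positive definite, and $W:=-\nabla V^TF\ge0$. Along no solution $[0,\infty)\to\mathcal X\setminus\{0\}$ of $\dot x=F(x)$ is $V$ constant.

Write $\dot V(x,u)=L_fV+L_gVu$ and $\mathcal S_\nu=\{x\in\mathcal C:V(x)\le\nu\}$. For $\mathcal U=\mathbb R^m$ and a locally Lipschitz weight, the condition of [1] is
$$x\in\mathcal S_\nu,\ z(x)<0\quad\Longrightarrow\quad L_gV\,G^{-1}L_gh^T<0. \tag{3}$$
Theorem 2 of [1] concludes that $\mathcal S_\nu$ is forward invariant and attracted to the origin. It uses a regularity assumption which gives $z>0$ wherever $L_gh=0$ in $\mathcal S_\nu$. We call $\mathcal S_\nu$ *CBF-stabilizable* if it is compact, has this last property, and satisfies (3).

Let $\mathcal R$ be the set of *recoverable* states. These are the states from which some measurable, locally bounded control with values in $\mathcal U$ keeps the solution in $\mathcal X$ and makes it converge to the origin. Every safe region of attraction lies in $\mathcal R$.

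**Problem 1.** Given $k$, choose $G$, and possibly $h$, so that (2) renders a subset of $\mathcal R$ forward invariant and attracted to the origin. Make this subset as large as possible, with or without the requirement that $V$ be dissipated.

## III. Proposed Solution

We first design the weight alone, then the barrier, and finally the Lyapunov function.

### A. Weight Design for a Given Barrier

For a rate $r\in[0,1]$, define the set of dissipative inputs
$$\mathcal U_r(x)=\{k(x)\}\cup\{u\in\mathcal U:\dot V(x,u)<-rW(x)\}.$$
This set is convex, because $\dot V(x,k(x))=-W(x)\le-rW(x)$. For $r=1$, a correction must speed up the decay of $V$. For $r=0$, it may use up almost all of the nominal decay.

**Definition 1.** A compact set $\mathcal S_\nu$ is *$r$-compatible* if there is a feedback $\bar u$ on an open set $\mathcal O$, with $\mathcal S_\nu\subset\mathcal O\subset\mathcal E$, such that:

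- $z(x,\bar u(x))>0$ on $\mathcal O$;
- $\bar u(x)\in\mathcal U_r(x)$ whenever $x\in\mathcal O\cap\mathcal C$ and $z(x)<0$.

The following lemma shows that the weight can direct the correction toward $\bar u$.

**Lemma 1.** Let $\bar u$ be a feedback on $\mathcal O\subset\mathcal E$ with $\bar z(x):=z(x,\bar u(x))>0$. There is a locally Lipschitz weight on $\mathcal O$ such that $G^{-1}L_gh^T=\bar u-k$ wherever $z\le0$. For this weight,
$$u^*=k+\frac{z^-}{\bar z+z^-}\,(\bar u-k),\qquad z^-:=\max\{0,-z\}. \tag{4}$$
In particular, $u^*$ is locally Lipschitz and $u^*\in[k,\bar u]$.

*Proof.* Let $a=L_gh^T$ and $d=\bar u-k$, so that $a^Td=\bar z-z$. On the open set $\{z<\bar z\}$, put
$$H=I-\frac{aa^T}{\|a\|^2}+\frac{dd^T}{a^Td}.$$
Then $Ha=d$ and $H$ is positive semidefinite. If $y^THy=0$, then $y$ is parallel to $a$ and orthogonal to $d$, so $y=0$. Define
$$G^{-1}=\sigma H+(1-\sigma)I,\qquad \sigma=\min\{1,\max\{0,1-2z/\bar z\}\}.$$
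Since $\sigma=0$ where $z\ge\bar z/2$, this is a locally Lipschitz weight on all of $\mathcal O$.

Where $z\ge0$, we have $u^*=k$. Where $z<0$, the minimizer over the half-space $z(x,u)\ge0$ is $k-zHa/(a^THa)$, which is (4). It lies in $[k,\bar u]\subset\mathcal U$, so it solves (2). ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $r\in[0,1]$, and $\mathcal S_\nu$ is compact.

1. If $\mathcal S_\nu$ is $r$-compatible, then the filter (4) takes values in $\mathcal U_r(x)$ on $\mathcal O\cap\mathcal C$. It renders $\mathcal S_\nu$ forward invariant, and the origin is asymptotically stable and attracts $\mathcal S_\nu$.
2. The set $\mathcal S_\nu$ is $r$-compatible if
$$\forall x\in\mathcal S_\nu\text{ with }z(x)\le0\quad\exists u\in\mathcal U:\quad z(x,u)>0,\quad \dot V(x,u)<-rW(x). \tag{5}$$
3. Suppose $r<1$, $W>0$ on $\mathcal S_\nu\setminus\{0\}$, and every $x\in\mathcal S_\nu$ admits $u\in\mathcal U$ with $z(x,u)>0$. Then (5) holds if and only if some map $u:\mathcal S_\nu\to\mathcal U$, of any regularity, satisfies $z(x,u(x))\ge0$ and $\dot V(x,u(x))<-rW(x)$ for $x\ne0$.

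*Proof.* 1) The first claim follows from (4) and convexity of $\mathcal U_r(x)$. Along a solution in $\mathcal O$ starting in $\mathcal S_\nu$, the inequality $\dot h\ge-\alpha(h)$ keeps $h\ge0$, and therefore $\dot V\le0$. The solution stays in the compact set $\mathcal S_\nu$ and exists for all $t\ge0$.

Its $\omega$-limit set is invariant, and $V$ is constant on it. There $\dot V=0$, which forces $u^*=k$. By Assumption 2, the constant is zero.

2) Each input in (5) satisfies both inequalities on a neighborhood of its point. Finitely many such neighborhoods and the set $\{z>0\}$ cover $\mathcal S_\nu$. On their union $\mathcal O$, combine the constant inputs and $k$, respectively, by a smooth partition of unity. Both inequalities are affine in $u$, and $k$ has zero weight where $z\le0$. Hence Definition 1 holds.

3) If (5) holds, the filter is such a map by 1) and 2). Conversely, move $u(x)$ slightly toward an input with $z(x,u)>0$. ∎

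**Remark 1.** Suppose $\mathcal S_\nu$ is CBF-stabilizable, with filter $u^*$. Take $\bar u=u^*+G^{-1}L_gh^T$ on the open set where $V<\nu$ and either $z>0$ or $L_gh\neq0$. By (3), every $\mathcal S_{\nu'}$ with $\nu'<\nu$ is $1$-compatible, and (4) returns the same $u^*$. Thus the case $r=1$ recovers [1, Thm. 2] below the level $\nu$. If $z$ and $W$ have no common zero in $\mathcal S_\nu$, then inputs of the form $k+tG^{-1}L_gh^T$ verify (5) with $r=0$ at the level $\nu$ itself.

Conversely, for $\mathcal U=\mathbb R^m$, a $1$-compatible set is CBF-stabilizable with the weight of Lemma 1.

For strict $V$ there is also a weight with a single scalar gain, which handles several barriers.

**Proposition 1.** Suppose Assumptions 1 and 2 hold. Given barriers $h_1,\dots,h_p$, put $\mathcal C=\bigcap_i\{h_i\ge0\}$ and $z(x,u)=\min_iz_i(x,u)$. Suppose $\mathcal S_\nu$ is compact, $r\in[0,1)$, $W>0$ on $\mathcal S_\nu\setminus\{0\}$, and (5) holds. Then for all large $\kappa$, the filter with
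$$G=I+\kappa\,L_gV^TL_gV$$
is continuous near $\mathcal S_\nu$ and gives $\dot V\le-rW$. Every solution starting in $\mathcal S_\nu$ stays there and converges to the origin.

*Proof.* Let $b=L_gV^T$. By compactness, there are $M,\eta>0$ and an open set $N\supset\mathcal S_\nu\cap\{z\le0\}$ with the following property. At each $x\in N$ we have $(1-r)W\ge\eta$, and some strictly feasible input $k+d$ has $\|d\|\le M$ and $b^Td\le(1-r)W-\eta$.

Let $e=u^*-k$, and suppose $b^Te\ge(1-r)W$ at a point of $N$. Optimality gives
$$0\le e^TG(d-e)=e^T(d-e)+\kappa\,(b^Te)\,b^T(d-e)\le M^2/4-\kappa\eta^2.$$
This is false for $\kappa>M^2/(4\eta^2)$, so $\dot V<-rW$ on $N$. On $\{z>0\}$ we have $u^*=k$. Continuity follows from Section II-A and invariance follows as in Theorem 1. Finally, $\dot V$ is continuous and negative on $\mathcal S_\nu\setminus\{0\}$, which gives convergence. ∎

### B. Barrier Design for a Given Lyapunov Function

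We now treat $\mathcal X$ as the specification and $h$ as a design variable. Let $\mathcal F$ be the class of all feedbacks defined on $\mathcal X$. Let $\mathcal F_r$ consist of those with $u(x)\in\mathcal U_r(x)$ for all $x$. Both classes contain $k$ and are closed under convex combinations with locally Lipschitz coefficients.

**Definition 2.** Let $\mathcal G$ be $\mathcal F$ or $\mathcal F_r$. A *word* is a finite composition $\Psi$ of maps $\varphi^w_t$ with $w\in\mathcal G$ and $t\ge0$. Define the open set
$$\mathcal K(\mathcal G)=\bigcup_\Psi\Psi^{-1}(\mathcal B(k)).$$
The *dissipative kernel* of rate $r$ is $\mathcal K_r=\mathcal K(\mathcal F_r)$.

These sets can be described without feedback.

**Lemma 2.** We have $\mathcal K(\mathcal F)=\mathcal R$. Suppose further that $r<1$, $W>0$ away from the origin, and $\nabla V$ is locally Lipschitz. Then $\mathcal K_r$ consists of the states that are recoverable by a control with $\dot V\le-rW$ almost everywhere.

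*Proof.* A word followed by $k$ gives a control of the required kind.

Conversely, take a recovering trajectory with $x(0)\notin\mathcal B(k)$ and control $u(\cdot)$. Choose $T$ such that $x(T)\in\mathcal B(k)$ and $x(t)\ne0$ on $[0,T]$. Take uniformly bounded step functions $u_i$ with values in $\mathcal U$ that converge to $u$ in $L^1[0,T]$. By Gronwall's inequality, their trajectories converge uniformly to $x(\cdot)$. For large $i$ they stay in $\mathcal X$ and end in $\mathcal B(k)$. This proves the first claim.

For the second, let $\chi:\mathcal X\to[0,1]$ be Lipschitz, zero near the origin and one on $x([0,T])$. For $s\in[r,1)$ put
$$p_s(x,u)=k+\frac{\chi\,(1-s)W}{\max\{(1-s)W,\ L_gV(u-k)\}}\,(u-k),$$
with $p_s=k$ near the origin. This map is locally Lipschitz in $(s,x,u)$, and $\dot V(x,p_s)\le-sW$. Hence $p_s(\cdot,u)\in\mathcal F_r$ for $s>r$ and constant $u\in\mathcal U$. Also $p_r(x(t),u(t))=u(t)$ almost everywhere. Apply the same Gronwall argument to the inputs $p_{s_i}(x,u_i(t))$, with $s_i\downarrow r$. ∎

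In the setting of Lemma 2, $\mathcal K_r$ is thus a capture basin in the sense of viability theory [23]. If moreover $r>0$, $W\ge\omega(V)$ and $V\ge\omega(\|x\|)$ for a class-$\mathcal K$ function $\omega$, convergence is automatic. Then $\mathcal K_r$ is the viability kernel of $\mathcal X$ for (1) under the constraint $\dot V\le-rW$.

From now on, fix a compact set $\mathcal Q\subset\mathcal B(k)$. It represents the initial states for which the filter should never intervene.

**Definition 3.** A *pair* $(\Omega,\bar u)$ is a stabilizing feedback $\bar u$ with domain $\Omega=\mathcal B(\bar u)$, such that $\bar u=k$ on an open, forward invariant set $\Omega_0\supset\mathcal Q\cup\{0\}$. A *velocity set* for the pair is a locally bounded set-valued map $\Phi$ on $\Omega$, with closed graph and convex values, such that $F_{\bar u}(x)\in\Phi(x)$ on $\Omega$ and $\Phi(x)=\{F(x)\}$ on $\Omega_0$.

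**Lemma 3.** Let $\mathcal G$ be $\mathcal F$ or $\mathcal F_r$, and let $\mu$ be a finite Borel measure on $\mathcal X$. There is a pair with $\Omega\subset\mathcal K(\mathcal G)$ and $\mu(\mathcal K(\mathcal G)\setminus\Omega)=0$, such that $\bar u$ agrees locally with members of $\mathcal G$.

*Proof.* We first prove the following claim. Let $u\in\mathcal G$ be stabilizing, and let $\mathcal D\subset\mathcal B(u)$ be a compact neighborhood of the origin. For every word $\Psi$, finite Borel measure $\mu$ and $\varepsilon>0$, there is $u'\in\mathcal G$ with
$$u'=u\text{ on }\mathcal D,\qquad\mathcal D\subset\mathcal B(u'),\qquad\mu\big(\Psi^{-1}(\mathcal B(u))\setminus\mathcal B(u')\big)<\varepsilon. \tag{6}$$

*Step 1: $\Psi=\varphi^w_T$.* Let $\Lambda$ be a converse function of $u$. Choose $c_0$ so large that $\mathcal D\subset\{\Lambda<c_0\}$ and that $P=\Psi^{-1}(\{\Lambda<c_0\})$ satisfies $\mu(\Psi^{-1}(\mathcal B(u))\setminus P)<\varepsilon/2$.

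For $x\in P$, the function $t\mapsto\Lambda(\varphi^w_t(x))$ is $C^1$ on an open set of times. By Sard's theorem its critical values form a Lebesgue null set. The pairs $(x,c)$ for which $c$ is such a critical value form a $\sigma$-compact set, hence a Borel set. By Fubini's theorem, some $c>c_0$ is a regular value for $\mu$-almost every $x\in P$.

Let $\chi_i=\min\{1,\max\{0,1-i(\Lambda-c)\}\}$ on $\mathcal B(u)$, extended by zero. Put
$$u_i=\chi_iu+(1-\chi_i)w\in\mathcal G.$$
Then $u_i=u$ on $\{\Lambda\le c\}$, so $\{\Lambda\le c\}\subset\mathcal B(u_i)$.

Fix $x\in P\setminus\{\Lambda\le c\}$ for which $c$ is regular. Let $p$ be the first point of its $w$-trajectory in $\{\Lambda\le c\}$. Both $\nabla\Lambda^TF_w$ and $\nabla\Lambda^TF_u$ are negative at $p$. Hence there are $\rho,\eta,M>0$ such that, for all $i$,
$$\nabla\Lambda^TF_{u_i}\le-\eta,\qquad\|F_{u_i}\|\le M$$
on the ball of radius $2\rho$ about $p$. Pick an earlier point $y$ of the $w$-trajectory with $\|y-p\|<\rho$ and $\Lambda(y)-c<\eta\rho/M$.

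For large $i$, the compact arc from $x$ to $y$ misses $\{\Lambda\le c+1/i\}$, so the $u_i$-trajectory follows it. From $y$, that trajectory needs time at least $\rho/M$ to leave the ball, so it first enters $\{\Lambda\le c\}$. Thus $x\in\mathcal B(u_i)$ for all large $i$. Dominated convergence gives $\mu(P\setminus\mathcal B(u_i))\to0$, which proves (6).

*Step 2: longer words.* Write $\Psi=\Psi'\circ\varphi^w_T$. By induction on the length, apply the claim with tolerance $\varepsilon/2$ to $\Psi'$ and the push-forward of $\mu$ under $\varphi^w_T$. This gives a feedback $u''$. Now apply Step 1 to $u''$, $\varphi^w_T$ and $\mu$, again with tolerance $\varepsilon/2$. The two exceptional sets have total measure less than $\varepsilon$.

*Step 3: exhaustion.* Let $u_0=k$, and let $\mathcal D_0$ be a trap of $k$ whose interior $\Omega_0$ contains $\mathcal Q$. Since the nominal flow can be appended to any word, $\mathcal K(\mathcal G)$ is the union of the open sets $\Psi^{-1}(\Omega_0)$. Countably many words suffice. List them as $\Psi_1,\Psi_2,\dots$, repeating each infinitely often.

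The claim gives, successively, feedbacks $u_j\in\mathcal G$ and traps $\mathcal D_j$ of $u_j$ with
$$u_j=u_{j-1}\text{ on }\mathcal D_{j-1},\qquad\mathcal D_{j-1}\subset\operatorname{Int}\mathcal D_j,\qquad\mu\big(\Psi_j^{-1}(\Omega_0)\setminus\mathcal D_j\big)<1/j.$$
Take $\Omega=\bigcup_j\mathcal D_j$, and let $\bar u=u_j$ on $\mathcal D_j$. ∎

The filter does not apply $\bar u$, so its solutions could still drift toward $\partial\Omega$. We prevent this by letting the barrier decay fast enough. Call a velocity set *transient* if, for each compact $S\subset\Omega\setminus\{0\}$, there is $T>0$ such that no solution of $\dot x\in\Phi(x)$ stays in $S$ on $[0,T]$.

**Lemma 4.** Let $\Phi$ be a transient velocity set for a pair $(\Omega,\bar u)$. There is a smooth $h:\Omega\to(0,\infty)$, maximal at the origin, such that $\mathcal C_\delta:=\{x\in\Omega:h(x)\ge\delta\}$ is compact for $\delta>0$. For every $\alpha$ and every $\delta\in[0,h(0))$, the barrier $h-\delta$ has the following properties.

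1. The open set $\mathcal O=\{x\in\Omega:z(x,\bar u(x))>0\}$ contains $\mathcal C_\delta$. For every weight, the filtered solutions from $\mathcal Q\cap\mathcal C_\delta$ are the nominal ones.
2. If the weight is such that $F_{u^*}(x)\in\Phi(x)$ on $\mathcal O$, then $\mathcal C_\delta$ is forward invariant and attracted to the origin.

*Proof.* Scale a converse function $\Lambda$ of $\bar u$ so that $\{\Lambda\le1\}\subset\Omega_0$. For each integer $j\ge1$, let $T_j$ be the time given by transience for $\{1\le\Lambda\le j\}$. Choose a smooth $\beta>0$ with $\beta'<0$ and
$$\beta(j)\le e^{-jT_j}/j\qquad\text{for all }j.$$
Set $h=\beta\circ\Lambda$. For $\delta>0$, the set $\mathcal C_\delta$ is a sublevel set of $\Lambda$, hence compact.

1) Away from the origin $\nabla h^TF_{\bar u}>0$, and at the origin $\alpha(h-\delta)>0$. Hence $\mathcal C_\delta\subset\mathcal O$. A nominal solution from $\mathcal Q\cap\mathcal C_\delta$ stays in $\Omega_0\cap\mathcal C_\delta$. On the open set $\Omega_0\cap\mathcal O$, the input $k=\bar u$ is feasible, so $u^*=k$.

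2) The filter is continuous on $\mathcal O$. Consider any solution from $x_0\in\mathcal C_\delta$. The barrier inequality keeps $h\ge\delta$. If $\gamma$ is a Lipschitz constant of $\alpha$ on $[0,h(0)]$, then $\dot h\ge-\gamma h$, so
$$h(x(t))\ge h(x_0)e^{-\gamma t}.$$
On bounded intervals the solution therefore stays in a compact subset of $\mathcal C_\delta$, and it exists for all $t\ge0$.

Take $j>\max\{\gamma,1/h(x_0)\}$. On $[0,T_j]$ we have $h(x(t))>\beta(j)$, that is, $\Lambda(x(t))<j$. By the choice of $T_j$, the solution enters $\{\Lambda<1\}$. From then on it follows $F$ and converges to the origin. ∎

We can now state the first main result.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $r\in[0,1]$, let $\mu$ be a finite Borel measure on $\mathcal X$, and let $\mathcal Q\subset\mathcal B(k)$ be compact. There is an open set $\Omega$ with
$$\mathcal Q\cup\{0\}\subset\Omega\subset\mathcal K_r,\qquad\mu(\mathcal K_r\setminus\Omega)=0,$$
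and a smooth $h:\Omega\to(0,\infty)$ whose sets $\mathcal C_\delta=\{h\ge\delta\}$ are compact for $\delta>0$, with the following property. For every $\alpha$ and every $\delta\in[0,h(0))$, there is a locally Lipschitz weight for which the filter (2) with barrier $h-\delta$ satisfies:

1. $u^*$ is defined and locally Lipschitz on an open set containing $\mathcal C_\delta$.
2. $\mathcal C_\delta$ is forward invariant, and the origin is asymptotically stable and attracts $\mathcal C_\delta$.
3. The solutions from $\mathcal Q\cap\mathcal C_\delta$ are the nominal ones.
4. $u^*(x)\in\mathcal U_r(x)$. In particular, $\dot V\le-rW$.

*Proof.* Take the pair from Lemma 3 with $\mathcal G=\mathcal F_r$, and put $\Phi=[F,F_{\bar u}]$. Each element of $\Phi(x)$ comes from an input in $\mathcal U_r(x)$, so $V$ is nonincreasing along solutions of $\dot x\in\Phi(x)$.

Suppose $\Phi$ is not transient. Then some compact $S\subset\Omega\setminus\{0\}$ contains a solution of duration $i^2$ for every $i$. Each of these has a piece of duration $i$ on which $V$ drops by at most $\max_SV/i$. Shift these pieces to start at time zero. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a curve $[0,\infty)\to S$ along which $V$ is constant.

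For a locally bounded inclusion with closed graph and convex values, locally uniform limits of solutions are solutions [24, §7]. Along the limit, $\dot V=0$ forces the input to be $k$ almost everywhere. This contradicts Assumption 2.

So $\Phi$ is transient, and Lemma 4 provides $h$. On $\mathcal O$, use the weight of Lemma 1. Then $u^*$ is locally Lipschitz and lies in $[k,\bar u]\subset\mathcal U_r$. This proves 1) and 4), and Lemma 4 gives 2) and 3). ∎

**Remark 2.** For Gaussian $\mu$ and $\delta=0$, one filter stabilizes Lebesgue-almost every state of $\mathcal K_r$. For $\delta>0$, the function $h-\delta$ is a ZCBF in the usual sense, with a compact safe set and a regular boundary. Moreover, $\mu(\mathcal K_r\setminus\mathcal C_\delta)\to0$ as $\delta\to0$.

**Corollary 1.** Under Assumptions 1 and 2, the union of the sets $\{V<\nu,\ h>0\}$, over all $(h,\alpha,\nu)$ for which $\mathcal S_\nu$ is $r$-compatible, equals $\mathcal K_r$. For $\mathcal U=\mathbb R^m$, the same union over all CBF-stabilizable sets, with all weights, equals $\mathcal K_1$.

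*Proof.* Let $\mathcal S_\nu$ be $r$-compatible, and let $V(x)<\nu$ and $h(x)>0$. The filtered trajectory from $x$, together with the origin, is a compact subset of the open set $\mathcal O\cap\{h>0\}$. Let $\chi$ be a Lipschitz cutoff, compactly supported in that open set and equal to one on the trajectory. Then $\chi u^*+(1-\chi)k\in\mathcal F_r$ produces the same trajectory, so $x\in\mathcal K_r$.

Conversely, let $x\in\mathcal K_r$, and apply Theorem 2 with the Dirac measure at $x$. Take $0<\delta<h(x)$ and $\nu>\max_{\mathcal C_\delta}V$. The feedback $\bar u$ in its proof shows that $\mathcal C_\delta$ is $r$-compatible for the barrier $h-\delta$. The last statement follows from Remark 1. ∎

### C. Systems with Few Equilibria

The kernel $\mathcal K_0$ can be smaller than $\mathcal R$, because recovery may require $V$ to increase. We now drop Assumption 2 and construct the Lyapunov function as well. The idea is to cut $\Omega$ into thin tubes of trajectories, removing only a null set. On each tube, one function can decrease along every velocity that the filter may produce.

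**Lemma 5.** Let $\Phi$ be a velocity set for a pair $(\Omega,\bar u)$, with $0\notin\Phi(x)$ for $x\ne0$. Let $\mu$ be a finite Borel measure. There are an open set $\Omega'\subset\Omega$ and a positive definite $\tilde V\in C^1(\Omega')$ with the following properties. The set $\Omega'$ contains $\mathcal Q\cup\{0\}$, is forward invariant under $\bar u$, and satisfies $\mu(\Omega\setminus\Omega')=0$. For $x\in\Omega'\setminus\{0\}$,
$$\nabla\tilde V(x)^T\xi<0\qquad\text{for all }\xi\in\Phi(x). \tag{7}$$

*Proof.* Write $\varphi=\varphi^{\bar u}$. Since $\Phi$ is locally bounded with closed graph, (7) is an open condition in $x$. Call $(O,Y)$ *good* if $O\subset\Omega$ is an open, forward invariant neighborhood of the origin, and $Y\in C^1(O)$ is positive definite and satisfies (7) away from the origin.

We claim the following. If $(O,Y)$ is good, $\mathcal D$ is a trap of $\bar u|_O$ and $\varepsilon>0$, then there is a good $(O',Y')$ with
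$$\mathcal D\subset O',\qquad Y'=Y\text{ on }\mathcal D,\qquad\mu(\Omega\setminus O')<\varepsilon.$$

*Step 1: coordinates.* For $x\in\Omega$, let $\tau(x)$ be the first time at which the trajectory lies in $\mathcal D$. For $x\notin\mathcal D$, let $\pi(x)\in\partial\mathcal D$ be the entry point. Both maps are continuous, because the flow crosses $\partial\mathcal D$ transversally. Choose a nonempty compact $P\subset\Omega\setminus\mathcal D$ with $\mu(\Omega\setminus(\mathcal D\cup P))<\varepsilon$. Choose $0<t_1<\min_P\tau$ so small that $\{\tau\le t_1\}\subset O$.

*Step 2: extension along one trajectory.* Fix $p\in\pi(P)$. Let $T_p$ be the maximum of $\tau$ on $P\cap\pi^{-1}(p)$, and let $y(t)=\varphi_{-t}(p)$. This curve is defined slightly beyond $T_p$, and $\tau(y(t))=t$. Put $\omega(t)=Y(y(t))$ for $0\le t\le t_1$, and continue $\omega$ affinely as a $C^1$ function. Then $\omega>0$ and $\omega'>0$.

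Let $s\in[t_1,T_p]$. The compact convex set $\Phi(y(s))$ does not contain zero. Hence some linear functional $\ell$ is negative on $\Phi(x)$ for all $x$ near $y(s)$. Since $\dot y=-F_{\bar u}$, we have $(\ell\circ y)'>0$ near $s$. Using the local inverse of $\ell\circ y$, define
$$\psi_s=\omega\circ(\ell\circ y)^{-1}\circ\ell$$
on a small ball $N_s\subset\{\tau>t_1/2\}$ about $y(s)$. Its differential is a positive multiple of $\ell$, so $\psi_s$ satisfies (7). Since $\tau(y(t))=t$, a small enough ball meets the curve only at times near $s$. Therefore $\psi_s(y(t))=\omega(t)$ whenever $y(t)\in N_s$.

Cover $y([0,T_p])$ by the set $\{\tau<t_1\}$, which carries the function $Y$, and by finitely many balls $N_s$, which carry the functions $\psi_s$. Denote these functions by $\psi_i$. Take a subordinate smooth partition of unity $\chi_i$ on the union, and put $Y_p=\sum_i\chi_i\psi_i$. Then $Y_p=Y$ on $\{\tau<t_1/2\}$.

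At $y(t)$, every $\psi_i$ that is defined equals $\omega(t)$, and $\sum_i\nabla\chi_i=0$. Hence, at these points,
$$Y_p=\omega(t)>0,\qquad\nabla Y_p=\sum_i\chi_i\nabla\psi_i.$$
So $Y_p$ is positive and satisfies (7) on a neighborhood of $y([0,T_p])$.

*Step 3: disjoint tubes.* Take $T_p'$ slightly larger than $T_p$, and then a small relatively open ball $B_p\subset\partial\mathcal D$ about $p$. The tube
$$\{x\in\Omega\setminus\mathcal D:\pi(x)\in B_p,\ \tau(x)<T_p'\}$$
lies in that neighborhood, by continuity of the flow. It contains $P\cap\pi^{-1}(B_p)$, by compactness of $P$. We choose the radius so that the preimage under $\pi$ of the bounding sphere is $\mu$-null. This excludes only countably many radii.

Finitely many balls $B_{p_1},\dots,B_{p_N}$ cover $\pi(P)$. Let $\mathcal T_i$ be the part of the $i$th tube lying over $B_{p_i}\setminus\bigcup_{j<i}\operatorname{clos}B_{p_j}$. The sets $\mathcal T_i$ are open and disjoint, and they cover $P$ up to a null set. Put
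$$O'=\{\tau<t_1/2\}\cup\mathcal T_1\cup\dots\cup\mathcal T_N.$$
This set is forward invariant, because outside $\mathcal D$ the flow preserves $\pi$ and decreases $\tau$. Let $Y'=Y$ on $\{\tau<t_1/2\}$ and $Y'=Y_{p_i}$ on $\mathcal T_i$. These definitions agree on overlaps, which proves the claim.

*Step 4: exhaustion.* Start from $O_0=\Omega_0$, a converse function $Y_0$ of $\bar u|_{\Omega_0}$, and a trap $\mathcal D_0\supset\mathcal Q$. The claim gives good $(O_j,Y_j)$ and traps $\mathcal D_j\subset O_j$ with
$$Y_j=Y_{j-1}\text{ on }\mathcal D_{j-1},\qquad\mathcal D_{j-1}\subset\operatorname{Int}\mathcal D_j,\qquad\mu(\Omega\setminus\mathcal D_j)<1/j.$$
Take $\Omega'=\bigcup_j\mathcal D_j$, and let $\tilde V=Y_j$ on $\mathcal D_j$. ∎

For the velocity sets that we use, the hypothesis $0\notin\Phi(x)$ can fail only where the plant can be held at rest. Let
$$\mathcal Z=\{(x,u)\in\mathcal X\times\mathcal U:f(x)+g(x)u=0\},$$
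and let $\mathcal Z_x$ be its projection onto $\mathcal X$. The second main result follows.

**Theorem 3.** Suppose Assumption 1 holds, and let $\mathcal Q\subset\mathcal B(k)$ be compact. Suppose that one of the following holds:

- **(a)** $\mathcal H^{n+m-2}(\mathcal Z)=0$ and $\mathcal H^{n-1}(\{F=0\})=0$;
- **(b)** $\mathcal H^{n-1}(\mathcal Z_x)=0$, and a locally Lipschitz weight $G$ on $\mathcal X$ is prescribed, for instance $G=I$.

Then there is an open set $\Omega$ with $\mathcal Q\cup\{0\}\subset\Omega\subset\mathcal R$, such that $\mathcal R\setminus\Omega$ has Lebesgue measure zero. There are also a positive definite $\tilde V\in C^1(\Omega)$ and a smooth $h:\Omega\to(0,\infty)$, with $\mathcal C_\delta=\{h\ge\delta\}$ compact for $\delta>0$, that have the following property.

For every $\alpha$ and every $\delta\in[0,h(0))$, the filter (2) with barrier $h-\delta$ satisfies items 2) and 3) of Theorem 2. Moreover, $\nabla\tilde V^TF$ and $\nabla\tilde V^TF_{u^*}$ are negative on $\mathcal C_\delta\setminus\{0\}$. In case (a), this holds for a suitable locally Lipschitz weight, and $u^*$ is locally Lipschitz near $\mathcal C_\delta$. In case (b), it holds for the prescribed weight. Then $u^*$ is continuous near $\mathcal C_\delta$, and locally Lipschitz if $\mathcal U=\mathbb R^m$.

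*Proof.* Let $\mu$ be Gaussian. Lemmas 2 and 3 give a pair $(\Omega,\bar u)$ with $\Omega$ of full measure in $\mathcal R$. We will find a velocity set $\Phi$, containing $F$, such that almost no trajectory of $\bar u$ meets
$$\mathcal N=\{x\in\Omega\setminus\{0\}:0\in\Phi(x)\}.$$
We use two elementary facts. First, $\mathcal H^s(A)=0$ implies $\mathcal H^{s+1}(A\times\mathbb R)=0$. Second, locally Lipschitz maps preserve $\mathcal H^s$-null sets. Applied to $(x,t)\mapsto\varphi_{-t}(x)$, they show that the trajectories which meet an $\mathcal H^{n-1}$-null set fill a Lebesgue null set.

*Case (b).* Put
$$\Phi(x)=\{f+gu:\ u\in\mathcal U,\ \|u-k\|_G\le\|\bar u-k\|_G\}.$$
This is a velocity set, and $\mathcal N\subset\mathcal Z_x$. Hence almost no trajectory meets $\mathcal N$.

*Case (a).* We first perturb $\bar u$. Let $\Lambda$ be a converse function of $\bar u$, and let $\Theta\subset\mathcal U$ be a closed ball. Let $\mathcal D_0$ be a trap of $\bar u|_{\Omega_0}$ with $\mathcal Q$ in its interior. On $\Omega$ define
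$$\rho=\min\Big\{1,\ \operatorname{dist}(x,\mathcal D_0),\ \frac{-\nabla\Lambda^TF_{\bar u}}{1+\max_{\theta\in\Theta}|L_g\Lambda\,(\theta-\bar u)|}\Big\},\qquad u_\theta=\bar u+\rho\,(\theta-\bar u).$$
The function $\rho$ is locally Lipschitz and vanishes exactly on $\mathcal D_0$. For $\theta\in\Theta$, we have $\nabla\Lambda^TF_{u_\theta}<0$ away from the origin. Thus $(\Omega,u_\theta)$ is a pair, with $\operatorname{Int}\mathcal D_0$ in place of $\Omega_0$.

Suppose $x\ne0$ and $0\in[F(x),F_{u_\theta}(x)]$. Then $x\notin\mathcal D_0$. Either $F(x)=0$, or there is $\lambda\in(0,1]$ such that $u=k+\lambda(u_\theta-k)$ satisfies $(x,u)\in\mathcal Z$. For each $\theta$, almost no trajectory meets a point of the first kind. At a point of the second kind,
$$\theta=\vartheta(x,u,\lambda):=\bar u+\frac1\rho\Big(k+\frac{u-k}{\lambda}-\bar u\Big).$$

Consider the pairs $(x_0,\theta)$ for which the $u_\theta$-trajectory from $x_0$ meets a point of the second kind. They lie in the image of a subset of $\mathcal Z\times\mathbb R^2$ under the locally Lipschitz map
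$$(x,u,\lambda,t)\longmapsto\big(\varphi^{u_\vartheta}_{-t}(x),\ \vartheta\big)\in\mathbb R^{n+m}.$$
Since $\mathcal H^{n+m}(\mathcal Z\times\mathbb R^2)=0$, this image is Lebesgue null. By Fubini's theorem, its section is null in $\mathbb R^n$ for some $\theta\in\Theta$. Replace $\bar u$ by this $u_\theta$, and put $\Phi=[F,F_{\bar u}]$.

*Both cases.* The set $\mathcal N$ misses $\Omega_0$ and is closed in $\Omega$. Restrict $\bar u$ to $\Omega\setminus\mathcal N$, and replace $\Omega$ by the resulting region of attraction. This removes a null set and leaves a pair to which Lemma 5 applies. Replace $\Omega$ again by the set $\Omega'$ of that lemma, and $\Omega_0$ by $\Omega_0\cap\Omega'$.

By (7), $\tilde V$ decreases at a uniform rate along $\dot x\in\Phi(x)$ on each compact subset of $\Omega\setminus\{0\}$. So $\Phi$ is transient, and Lemma 4 provides $h$.

It remains to check that $F_{u^*}\in\Phi$ on $\mathcal O$. In case (a), use the weight of Lemma 1, which also gives the Lipschitz property. In case (b), $\bar u$ is strictly feasible. Hence $u^*$ is continuous and $\|u^*-k\|_G\le\|\bar u-k\|_G$, as required. If $\mathcal U=\mathbb R^m$, then $a=L_gh^T\ne0$ wherever $z\le0$. Near such points $u^*=k+z^-G^{-1}a/(a^TG^{-1}a)$, and on $\{z>0\}$ we have $u^*=k$. So $u^*$ is locally Lipschitz. ∎

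**Remark 3.** Suppose $f$ and $g$ are $C^1$, and the derivative of $(x,u)\mapsto f+gu$ is onto at every point of $\mathcal Z$. This holds for stabilizable linear plants and whenever $g$ has rank $n$. Then $\mathcal Z$ lies in an $m$-dimensional manifold. Condition (a) follows if $n\ge3$ and $F$ has countably many zeros, and condition (b) follows if $m\le n-2$.

Theorem 3 is consistent with the obstructions in [4], [5]. Those concern a fixed safe set, whereas we are free to cut $\mathcal X$.

**Corollary 2.** Consider a mechanical system
$$\dot q=v,\qquad M(q)\dot v=-C(q,v)v-\tau_g(q)+B(q)u,$$
with locally Lipschitz data, $M$ positive definite and $d\ge2$ degrees of freedom. It may be underactuated. Under Assumption 1, there is a barrier for which the unweighted filter safely stabilizes almost every recoverable state, for every $\alpha$.

*Proof.* We have $\mathcal Z_x\subset\{v=0\}$, which has dimension $d<2d-1=n-1$. Apply Theorem 3(b) with $G=I$ and $\delta=0$. ∎

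## IV. Examples

The first two examples use the double integrator $\dot q=v$, $\dot v=u$, with $\mathcal U=\mathbb R$ and
$$k=-q-2v,\qquad V=\tfrac12(q^2+v^2),\qquad W=2v^2.$$
The allowed set is the plane minus an L-shaped wall:
$$\mathcal X=\mathbb R^2\setminus\big((\{1\}\times[-1,0])\cup([1,2]\times\{-1\})\big).$$

*The gain over CBF-stabilizable sets can have infinite area.* Where $v<0$, an input in $\mathcal U_1$ satisfies $u\ge k$, so $\frac d{dt}(q+v)\ge-(q+v)$. A trajectory from the sector $\{q>1,\ q+v>0\}$ therefore keeps $q+v>0$ as long as $q\ge1$. It can first reach $q=1$ only with $v\in(-1,0]$, which is on the wall. Hence $\mathcal K_1$ misses the sector. By Corollary 1, so does the set $\{V<\nu,\ h>0\}$ of every CBF-stabilizable design for this $V$, whatever the barrier, $\alpha$ and weight.

In contrast, $\mathcal K_0$ contains every state with $q^2+v^2>5$. The feedback $u=-q-\varepsilon v$ belongs to $\mathcal F_0$. For small $\varepsilon>0$, it carries such a state to a point $(q_0,0)$ with $q_0<0$, without entering the disk $q^2+v^2\le5$. From there the nominal solution has $q(t)=q_0(1+t)e^{-t}<0$. Theorem 2 thus gives a filter that stabilizes almost all of these states with $V$ nonincreasing.

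*The dimension bounds cannot be dropped.* The box $(1,2)\times(-1,0)$ lies in $\mathcal R$, because a short, large, positive input moves any of its points safely into $\{q^2+v^2>5\}$. However, no locally Lipschitz filter (2) takes a point of the box to the origin while keeping it in $\mathcal X\cap\{h\ge0\}$.

To see this, note that $q$ decreases in the box. The trajectory must therefore leave through a point $(q,0)$ with $q>1$, and $u^*\ge0$ there. At that point the input $u=0$ gives zero velocity, so it is feasible. Since $k<0$, we get $u^*\in[k,0]$. Hence $u^*=0$, and the trajectory reaches an equilibrium in finite time. This contradicts uniqueness of solutions.

Here $n+m-2=n-1=1$, while $\mathcal H^s(\mathcal Z)=\mathcal H^s(\mathcal Z_x)=0$ for every $s>1$. Thus neither the exponent for $\mathcal Z$ nor the exponent for $\mathcal Z_x$ in Theorem 3 can be raised in general.

*The weight is needed in case (a).* Let $\dot x=u$ in $\mathbb R^3$, with $\mathcal U=\mathbb R^3$ and $k=-x$. For a point $p$ with $\|p\|=3$, let $\mathcal X$ be the complement of the cup $\{\|x-p\|=1,\ \|x\|\le3\}$. Then $\mathcal R=\mathcal X$, and (a) holds. With $G=I$, the filter projects $-x$ onto a convex set that contains zero wherever $h\ge0$. Hence $x^Tu^*\le0$ there, for every barrier. No safe solution can then leave $\{\|x-p\|<1,\ \|x\|<3\}$.

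*The null sets are needed.* For the same plant and nominal law, take $\mathcal X=\mathbb R^3\setminus\{p\}$ and $V=\|x\|^2$. Then $\mathcal K_0=\mathcal R=\mathcal X$, which is not contractible. The region of attraction of a locally Lipschitz closed loop is always contractible [25, §5.9]. So the exceptional sets in Theorems 2 and 3 cannot in general be empty.

## V. Conclusion

For a given barrier, we replaced the sign condition of [1] by a test that admits convex input constraints and is exact for strict certificates. For a given Lyapunov function, we showed that the certifiable regions fill a dissipative kernel, and that one barrier attains this kernel up to a null set. Under a dimension bound on equilibria, a filter attains almost all of the recoverable set.

The barriers in Theorems 2 and 3 come from converse Lyapunov functions and countable exhaustions. Their safe sets can be intricate, and we give no bound on their complexity or on the gain of the filter. Computing simple barriers with a prescribed loss of volume remains open.

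## References

[1] W. Shaw Cortez and D. V. Dimarogonas, "On compatibility and region of attraction for safe, stabilizing control laws," arXiv:2008.12179.

[2] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] M. F. Reis, A. P. Aguiar and P. Tabuada, "Control barrier function based quadratic programs introduce undesirable asymptotically stable equilibria," arXiv:2003.07819.

[4] P. Mestres, Y. Chen, E. Dall'Anese and J. Cortés, "Control barrier function-based safety filters: characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289.

[5] Y. Chen et al., "Independence of closed-loop equilibria and stability from the choice of control barrier function for a given safe set," arXiv:2409.06808.

[6] G. Delimpaltadakis and W. P. M. H. Heemels, "On the relationship between control barrier functions and projected dynamical systems," arXiv:2309.04378.

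[7] P. Mestres, S. S. Mousavi and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401.

[8] S. S. Mousavi, P. Mestres and A. D. Ames, "Stability analysis in multi-constraint safety filters for linear systems," arXiv:2606.15942.

[9] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221.

[10] P. Mestres and J. Cortés, "Optimization-based safe stabilizing feedback with guaranteed region of attraction," arXiv:2203.12550.

[11] M. Schneeberger, S. Mastellone and F. Dörfler, "Advanced safety filter based on SOS control barrier and Lyapunov functions," arXiv:2401.06901.

[12] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823.

[13] T. Quartz, M. Fitzsimmons and J. Liu, "A converse control Lyapunov theorem for joint safety and stability," arXiv:2509.12182.

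[14] B. Wang and M. Krstić, "Construction of control Lyapunov-barrier functions from CLF-CBF pairs," arXiv:2609.11746.

[15] D. E. J. van Wijk et al., "Safety-critical control with bounded inputs: a closed-form solution for backup control barrier functions," arXiv:2510.05436.

[16] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[17] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, 1983.

[18] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[19] F. S. Priuli, "State constrained patchy feedback stabilization," arXiv:1206.5572.

[20] L. Rifford, "Stratified semiconcave control-Lyapunov functions and the stabilization problem," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 22, 2005.

[21] J. Kurzweil, "On the inversion of Lyapunov's second theorem on stability of motion," *Czechoslovak Math. J.*, vol. 6, 1956.

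[22] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions," *ESAIM Control Optim. Calc. Var.*, vol. 5, 2000.

[23] J.-P. Aubin, A. M. Bayen and P. Saint-Pierre, *Viability Theory: New Directions*, Springer, 2011.

[24] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[25] E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.
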